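# Minimax Neural Combinatorial Bandits for Recommendation Systems without Clusters or Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial bandits in which a recommender plays $K$ of $N$ arms in each of $T$ rounds. The mean base arm reward lies in the function space of a neural tangent kernel with effective dimension $\widetilde d$. The super arm reward is an unknown monotone function of the unordered base arm rewards. Atalar and Joe-Wong (2024) obtain regret $\widetilde O(\widetilde d\sqrt T)$ under a clustering assumption. We remove that assumption and find the minimax rates up to logarithmic factors.

For contexts fixed in advance, a polynomial-time algorithm has regret $\widetilde O(\sqrt{\widetilde dT})$. For contexts that react to past rewards, an inefficient policy has regret $\widetilde O(\min\{N,\widetilde d\}^{1/4}\sqrt{\widetilde dT})$, which is at most $\widetilde O(\widetilde d^{3/4}\sqrt T)$. Neither uses an optimization oracle, and each guarantee holds for all admissible super arm rewards at once. With click feedback, no Lipschitz assumption is needed, and $K$ enters only through logarithms and the regularizer.

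## 1 Introduction

A recommender usually shows several items together. In the contextual combinatorial bandit model, it sees the features of $N$ base arms, plays a super arm consisting of $K$ of them, and observes a reward for each arm played. The value of the recommendation can be highly nonlinear, such as the event that 80% of the selected users like a movie.

Atalar and Joe-Wong (2024) consider the case where both the base arm and the super arm reward functions are unknown. Their algorithm NeUClust replaces the usual optimization oracle with clustering and a second neural network. Their Theorem 1 bounds its regret by $\widetilde O(\widetilde d\sqrt T)$.

**Drawbacks of the existing guarantee.** That theorem places assumptions on the clusters that the algorithm itself selects, and its proof takes the clustering error to decay as $1/t$. The bound is linear in $\widetilde d$. It also hides one term proportional to $KN\sqrt T$ and another that is exponential in the depth of the second network.

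**Challenges of our approach.** Instead of learning the super arm reward, we make the sorted vector of played means close to the best possible sorted vector. We measure closeness in a variance-adjusted Euclidean distance, which controls every admissible reward. A bound on the summed means alone would lose powers of $K$. With fixed contexts, we must preserve independence while arms known to different accuracies compete for the same slots. With adaptive contexts this independence is lost, and our nonlinear objective is not covered by the linear reward estimators used for single arms.

### 1.1 Related Work

**Optimistic combinatorial algorithms** use an oracle and have regret linear in the dimension. This includes the linear results of Qin, Chen and Zhu (2014) and Takemura et al. (2021), and the neural result of Hwang, Chai and Oh (2023). Building on Merlis and Mannor (2019), Liu et al. (2023) use variance weighting to obtain $\widetilde O(d\sqrt T)$ with no polynomial factor in $K$. Qin and Zhang (2026) allow general function classes, with polynomial dependence on $N$.

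**Layered sampling** (Auer 2002; Chu et al. 2011) gives square-root dependence on the dimension for single arms and fixed contexts. Valko et al. (2013) extend it to kernels, and Kassraie and Krause (2022) to networks. The closest work to our Theorem 1 is Wen, Han and Zhou (2025), who use elimination to obtain the leading term $\sqrt{dKT}$ for sums of $K$ linear rewards. That special case is theirs. We also use the dominance property of greedy bases (Gale 1968) and regression weights of the kind used by Zhou and Gu (2022).

For **adaptive contexts**, Jin (2026) establishes the rate $\min\{N,d\}^{1/4}\sqrt{dT}$, up to logarithms, for linear rewards and $K=1$. Our Theorem 2 adapts Jin's idea of encoding an accurate predictor by a short list of repairs. We combine it with the information-theoretic analysis of Thompson sampling (Russo and Van Roy 2016; Dong and Van Roy 2018), decoupling in the spirit of Zhang (2022), and minimax duality as in Bubeck et al. (2015).

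### 1.2 Our Contributions

- For fixed contexts, we give an **efficient oracle-free algorithm** with regret $\widetilde O(\sqrt{\widetilde dT})$. The bound holds at every horizon, under any matroid constraint, and for all admissible rewards simultaneously (Theorem 1).
- For **adaptive contexts**, which arise in the online variant of NeUClust, we prove $\widetilde O(\min\{N,\widetilde d\}^{1/4}\sqrt{\widetilde dT})$ (Theorem 2). If the reward is known, the bound extends to non-monotone, set-dependent rewards and arbitrary constraints. To our knowledge, it is the first combinatorial bound below $\widetilde d\sqrt T$ for adaptive contexts and polynomially many arms.
- We give **lower bounds** matching both rates, the second by reduction from Jin (2026). We also show that the symmetry of an unknown reward cannot be dropped (Theorem 3).

## 2 Problem Formulation

Write $a\wedge b=\min\{a,b\}$. For $y\in\mathbb R^N$ and $S\subseteq[N]$, let $y_S$ list the entries indexed by $S$ in decreasing order, and let $\|y\|_S^2=\sum_{i\in S}y_i^2$. The rearrangement inequality gives $\|y_S-y'_S\|_2\le\|y-y'\|_S$. Inequalities and scalar functions act on vectors coordinatewise.

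### 2.1 Contextual Combinatorial Bandit Setting

The feasible super arms are the bases of a known matroid of rank $K$ on $[N]$. Atalar and Joe-Wong consider the case where all $K$-subsets are feasible. Quotas per genre give another example.

In round $t$ the agent sees unit vectors $x_{t,1},\dots,x_{t,N}\in\mathcal X\subset\mathbb R^d$ and plays a basis $S_t$. It observes $r_{t,i}=h_{t,i}+\xi_{t,i}$ for $i\in S_t$, where $h_{t,i}=h(x_{t,i})$ and $h:\mathcal X\to[0,1]$ is unknown. We consider two models.

- **Oblivious.** The contexts are fixed before play, and $\mathcal X$ is their set. The noises are independent and centered. Either they are $\zeta$-sub-Gaussian with $\zeta\ge1$, or the rewards lie in $[0,1]$ and we set $\zeta=1$.
- **Adaptive.** The contexts are chosen by any randomized rule that depends on $h$ and the past. Given the past, the contexts and $S_t$, the rewards are independent, lie in $[0,1]$ and have means $h_{t,i}$.

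We call Bernoulli rewards *clicks*.

### 2.2 Base Arm Reward Function

The neural tangent kernel (NTK) of depth $L$ is $k=(\widetilde H^{(L)}+\Sigma^{(L)})/2$, where $\widetilde H^{(1)}=\Sigma^{(1)}=\langle x,x'\rangle$ and

$$\Sigma^{(j+1)}=2\,\mathbb E[a_+b_+],\qquad \widetilde H^{(j+1)}=2\widetilde H^{(j)}\,\mathbb P(a>0,b>0)+\Sigma^{(j+1)}.$$

Here $a,b$ are standard normals with correlation $\Sigma^{(j)}$. Let $\phi$ be a feature map for $k$, and write $\phi_{t,i}=\phi(x_{t,i})$ and $k_{\max}=\max_xk(x,x)$. Our upper bounds hold for any continuous positive semidefinite kernel on a compact domain.

**Assumption 1 (Bounded norm).** On $\mathcal X$, $h=\langle\theta,\phi\rangle$ with $\|\theta\|\le Q$, and $Q$ is known.

For fixed contexts with an invertible NTK matrix $\mathbf H$, this is the usual condition $Q^2\ge\mathbf h^\top\mathbf H^{-1}\mathbf h$.

### 2.3 Super Arm Reward Function

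Fix a parameter $\kappa\ge1$, with $\kappa=1$ unless the rewards lie in $[0,1]$. Define

$$v(p)=p(1-p)+1/\kappa,\qquad \psi(p)=\int_0^pv(z)^{-1/2}\,dz .$$

The expected reward of $S$ in round $t$ is $u(h_{t,S})$, where $u:[0,1]^K\to\mathbb R$ is unknown.

**Assumption 2 (Monotonicity and symmetry).** The function $u$ is nondecreasing and invariant under permutations. Its values lie in an interval of length $U$.

**Assumption 3 (Smoothness).** $|u(p)-u(q)|\le\Lambda\|\psi(p)-\psi(q)\|_2$ for all $p,q$.

Symmetry expresses that a super arm is an unordered set. Atalar and Joe-Wong do not list it as an assumption, although their example rewards satisfy it. The next lemma shows that Assumption 3 follows from their Lipschitz assumption and is automatic for clicks.

**Lemma 1 (Scale and smoothness).**

(a) For $p,q\in[0,1]$ and $z=|p-q|$,
$$\tfrac2{\sqrt5}z\le|\psi(p)-\psi(q)|\le\pi\sqrt z,\qquad|\psi(p)-\psi(q)|^2\le\frac{14z^2}{v(q)+z}.$$

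(b) If $u$ is $B$-Lipschitz in $\ell_1$, Assumption 3 holds with $\Lambda=B\sqrt{5K}/2$.

(c) Suppose $u(p)=\mathbb E R(r)$ for independent clicks $r$ with means $p$ and any $R:\{0,1\}^K\to[0,1]$. Then Assumption 3 holds with $\kappa=K$ and $\Lambda=\sqrt5/2$.

### 2.4 Regret Formulation

The greedy basis for a score vector scans the arms by decreasing score, breaking ties by index, and keeps each arm that preserves independence. Let $S_t^*$ be the greedy basis for $h_t$.

For every threshold, the arms of $S_t^*$ above the threshold span all arms above it. Hence $h_{t,S_t^*}\ge h_{t,S}$ for every basis $S$, and $S_t^*$ is optimal for every $u$ satisfying Assumption 2. Define

$$\mathcal R(T)=\sum_{t=1}^T\big(u(h_{t,S_t^*})-u(h_{t,S_t})\big),\qquad D_t=\big\|\psi(h_{t,S_t^*})-\psi(h_{t,S_t})\big\|_2 .$$

The distance $D_t$ does not involve $u$, and

$$\mathcal R(T)\le\sum_tU\wedge\Lambda D_t.\tag{1}$$

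## 3 Proposed Algorithms

**Oblivious contexts.** Algorithm 1 keeps $J=\lceil3+\frac12\log_2(TK)\rceil$ separate regressions, with accuracies $\epsilon_\ell=2^{3-\ell}$. Each layer treats the arms it cannot yet estimate optimistically and the remaining arms pessimistically. It commits to the uncertain arms that enter the greedy basis, and it does so before reading its own rewards.

> **Algorithm 1: Layered Greedy**
>
> Input $\kappa,\lambda,\beta$. Set $\mathbf V_\ell=\kappa\lambda\mathbf I$ and $\mathbf b_\ell=0$ for $\ell\in[J]$.
>
> In round $t$, start with active set $A=[N]$, committed set $C=\emptyset$ and intervals $I_i=[0,1]$. For $\ell=1,\dots,J$:
>
> 1. For $i\in A$, set $w_i=\beta\|\phi_{t,i}\|_{\mathbf V_\ell^{-1}}$, $\ s_i=\epsilon_\ell+\min_{I_i}\sqrt v\ $ and $\ \omega_i=1/\max\{s_i^2,w_i\}$.
> 2. Let $E=\{i\in A:w_i>\epsilon_\ell s_i/160\}$. If $\ell=J$, let $E=A$.
> 3. Score each $i\in E$ by $\max I_i$ and each $i\in A\setminus E$ by $\min I_i$. Greedily extend $C$ to a basis $C\cup G$ with $G\subseteq A$.
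> 4. Set $P_{t,\ell}=G\cap E$, $\ C\leftarrow C\cup P_{t,\ell}$ and $A\leftarrow A\setminus E$.
> 5. For $i\in A$, let $\hat h_i$ be the point of $I_i$ nearest to $\phi_{t,i}^\top\mathbf V_\ell^{-1}\mathbf b_\ell$. Replace $I_i$ by $I_i\cap[\hat h_i-w_i,\hat h_i+w_i]$.
>
> Play $S_t=C$. For each $\ell$ and $i\in P_{t,\ell}$, add $\omega_i\phi_{t,i}\phi_{t,i}^\top$ to $\mathbf V_\ell$ and $\omega_ir_{t,i}\phi_{t,i}$ to $\mathbf b_\ell$.

After step 4, $C\cup A$ still contains the basis from step 3. The algorithm is therefore well defined, and $S_t$ is a basis. Steps 1 and 5 are weighted kernel ridge regression, so they take polynomially many kernel evaluations and arithmetic operations.

**Adaptive contexts.** An instance consists of $\theta$ and a context rule. Given a prior on instances, Thompson sampling draws $h'_t$ from the posterior of $h_t$ and plays the best super arm for $h_t'$. We bound its loss under every prior. Minimax duality then gives one randomized policy with the same bound on every instance. We do not claim that this policy can be computed efficiently.

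## 4 Regret Analysis

**Definition 1 (Effective dimension).** For the kernel matrix $\mathbf H$ of the $TN$ contexts, let
$$\Gamma=\log\det(\mathbf I+\mathbf H/\lambda),\qquad\widetilde d=\Gamma/\log(1+TN/\lambda).$$
In the adaptive model the contexts depend on the play. There we define $\widetilde d$ using $\bar\Gamma=\max\{1,\sup\Gamma\}$, where the supremum is over all lists of $TN$ points of $\mathcal X$. We also put
$$\Gamma_1=\bar\Gamma\wedge N\log(e+Tk_{\max}/\lambda).$$
Inside $\widetilde O$, we read $\widetilde d$ as $\max\{1,\widetilde d\}$.

We begin with the oblivious model. For $\delta\in(0,1)$, run Algorithm 1 with
$$\beta=2\zeta\sqrt{\log(2TNJ/\delta)}+\sqrt{\kappa\lambda}\,Q.$$

**Lemma 2 (Valid intervals).** At the start of layer $\ell$, the interval $\psi(I_i)$ of every active arm has length at most $\epsilon_\ell$. With probability at least $1-\delta$, $h_{t,i}\in I_i$ for all rounds, layers and active arms.

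The next lemma charges the loss of a round only to the arms played, each at the accuracy of its own layer.

**Lemma 3 (Bound for a single round).** On the event of Lemma 2, $D_t^2\le16\sum_\ell|P_{t,\ell}|\epsilon_\ell^2$.

**Theorem 1 (Oblivious contexts).** Suppose Assumption 1 holds and let $\lambda>0$. With probability at least $1-\delta$,
$$\sum_{t=1}^T\beta^2\wedge D_t^2\le\mathcal E:=10^6J\beta^2(\Gamma+1).$$
On this event, every $u$ satisfying Assumptions 2 and 3 has
$$\mathcal R(T)\le\Lambda\sqrt{T\mathcal E}+U\mathcal E/\beta^2.$$
The last term can be omitted if $U\le\Lambda\beta$. In particular, with $\lambda=1/(\kappa Q^2)$:

(a) For $\kappa=1$, every monotone symmetric $B$-Lipschitz reward has regret $\widetilde O\big(\zeta B\sqrt{K\widetilde dT}+BK\widetilde d\big)$.

(b) For clicks and $\kappa=K$, every monotone symmetric $R:\{0,1\}^K\to[0,1]$ has regret $\widetilde O\big(\sqrt{\widetilde dT}\big)$.

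For the adaptive model, set $\lambda=1/(\kappa Q^2)$ and
$$\mathcal B=\Gamma_1^{1/4}\sqrt{\bar\Gamma\,T\log(2NT+1)}=\widetilde O\Big(\min\{N,\widetilde d\}^{1/4}\sqrt{\widetilde dT}\Big).$$
The following lemma transfers an estimation error from a set that is correlated with the error to an independent set, without a factor of $K$.

**Lemma 4 (Decoupling).** Let $\phi_1,\dots,\phi_N$ be features of points of $\mathcal X$, and let $m_i\ge1/\kappa$. Put
$$\rho_Z(\Delta)=\sum_{i\in Z}\frac{\langle\phi_i,\Delta\rangle^2}{m_i+|\langle\phi_i,\Delta\rangle|}.$$
Let $(Z,\Delta)$ be any random pair with $Z\subseteq[N]$ and $\kappa\lambda\|\Delta\|^2\le4$. Let $Z'$ be a copy of $Z$ independent of the pair. Then
$$\Big(\mathbb E\big[1\wedge\sqrt{\rho_Z(\Delta)}\big]\Big)^2\le20\Gamma_1\Big(2\,\mathbb E[1\wedge\rho_{Z'}(\Delta)]+\frac1T\Big).$$

**Lemma 5 (Thompson sampling).** Let $\mathcal X$ be finite, let the rewards be clicks, and draw the instance from a finitely supported prior satisfying Assumption 1. Fix any map $\pi$ from mean vectors to super arms. Let $S_t^*=\pi(h_t)$, and play $S_t=\pi(h_t')$ for a posterior sample $h'_t$. Then
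$$\mathbb E\sum_t1\wedge\Big(\|\psi(h_t)-\psi(h'_t)\|_{S_t^*}+\|\psi(h_t)-\psi(h'_t)\|_{S_t}\Big)=O(\mathcal B).$$

**Theorem 2 (Adaptive contexts).** Suppose Assumption 1 holds. The constants below are absolute.

(a) There is a policy, not depending on $u$, with $\mathbb E\sum_t1\wedge D_t=O(\mathcal B)$ on every adaptive instance. Hence every $u$ satisfying Assumptions 2 and 3 has
$$\mathbb E\,\mathcal R(T)=O\big(\max\{U,\Lambda\}\,\mathcal B\big).$$
For clicks, $\kappa=K$ and any monotone symmetric $R$ with values in $[0,1]$, this is $O(\mathcal B)$.

(b) Let the feasible family of $K$-sets be arbitrary. Let $u(S,\cdot)\in[0,1]$ be a known reward satisfying Assumption 3 for each $S$, with no monotonicity or symmetry required. Then some policy has expected regret $O(\max\{1,\Lambda\}\mathcal B)$ against the best feasible set of each round.

**Theorem 3 (Lower bounds).**

(a) Let $K\ge1$, $N=2K$, $d\ge2d_0$ and $T\ge d_0$. There is a monotone symmetric $R$ with values in $[0,1]$, whose $u$ is $1/(8\sqrt K)$-Lipschitz, with the following property. Every policy, even one that knows $R$, has expected regret at least $\sqrt{d_0T}/230$ on some oblivious NTK click instance with $Q^2=4d_0$ and $\operatorname{rank}\mathbf H=2d_0$.

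(b) Let $K=1$, $u(p)=p$, $N,d_0\ge2$ and $T\ge d_0^2$. Take the kernel $1+\langle x,x'\rangle$ on the unit ball of $\mathbb R^{d_0}$, with $Q=1$. Every policy has expected regret at least $c\min\{N,d_0\}^{1/4}\sqrt{d_0T/\log T}-2$ on some adaptive click instance, where $c>0$ is absolute.

(c) Let $K$ be even, and suppose the unknown monotone $1$-Lipschitz reward may depend on the index order of the played arms. For $N=O(K^2)$ and two distinct contexts, the minimax regret is at least $T/2$ whenever $T\le\frac12\binom K{K/2}$.

**Dependence on $K$ and $\widetilde d$.** In Theorem 3(a) and (b), $\widetilde d=\widetilde O(d_0)$. Thus Theorem 1(b) and the leading term of Theorem 1(a), for constant $\zeta$, are tight for every $K$. Not knowing the reward costs only logarithmic factors. Theorem 2 is tight among bounds valid for all kernels.

In the click bounds, $\widetilde d$ is evaluated at $\lambda=1/(KQ^2)$. This costs only a logarithm of $K$ for finite-rank kernels, but it can cost more for slowly decaying spectra.

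**The role of clusters.** Clusters are not needed for these rates, but Algorithm 1 benefits from them automatically. Suppose that in each round, any two means are either equal or at least $g$ apart. Then $D_t=0$ or $D_t\ge2g/\sqrt5$. By Theorem 1, only $\widetilde O(\zeta^2\widetilde d/g^2)$ rounds are suboptimal.

## 5 Conclusion

An unknown monotone reward of an unordered super arm can be optimized at the minimax rate without clustering, an oracle or a second network. The rate depends on whether the contexts react to feedback. Our results are theoretical: they use the tangent kernel rather than gradient descent training, and the constants are not optimized. An efficient policy for Theorem 2 is left open.

## References

- Atalar, B.; Joe-Wong, C. 2024. Neural combinatorial clustered bandits for recommendation systems. arXiv:2410.14586.
- Auer, P. 2002. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
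- Bubeck, S.; Dekel, O.; Koren, T.; Peres, Y. 2015. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- Chu, W.; Li, L.; Reyzin, L.; Schapire, R. 2011. Contextual bandits with linear payoff functions. *AISTATS*.
- Dong, S.; Van Roy, B. 2018. An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*.
- Gale, D. 1968. Optimal assignments in an ordered set: an application of matroid theory. *J. Combinatorial Theory*.
- Hwang, T.; Chai, K.; Oh, M. 2023. Combinatorial neural bandits. *ICML*.
- Jin, T. 2026. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Kassraie, P.; Krause, A. 2022. Neural contextual bandits without regret. *AISTATS*.
- Liu, X.; et al. 2023. Contextual combinatorial bandits with probabilistically triggered arms. *ICML*.
- Merlis, N.; Mannor, S. 2019. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. *COLT*.
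- Qin, H.; Zhang, C. 2026. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
- Qin, L.; Chen, S.; Zhu, X. 2014. Contextual combinatorial bandit and its application on diversified online recommendation. *SDM*.
- Russo, D.; Van Roy, B. 2016. An information-theoretic analysis of Thompson sampling. *JMLR*.
- Sion, M. 1958. On general minimax theorems. *Pacific J. Math.*
- Takemura, K.; et al. 2021. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*.
- Valko, M.; et al. 2013. Finite-time analysis of kernelised contextual bandits. *UAI*.
- Wen, Y.; Han, Y.; Zhou, Z. 2025. Optimal arm elimination algorithms for combinatorial bandits. arXiv:2510.23992.
- Zhang, T. 2022. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM J. Math. Data Sci.*
- Zhou, D.; Gu, Q. 2022. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.

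## Appendix A: Proofs

Facts 1–4 are stated at the end of this appendix.

### Proof of Lemma 1

(a) The lower bound follows from $v\le5/4$. The function $(p(1-p))^{-1/2}$ is convex and symmetric about $1/2$. Its integral over an interval of length $z$ is therefore at most $2\arcsin\sqrt z\le\pi\sqrt z$.

Concavity gives $v(q+s(p-q))\ge(1-s)v(q)$ for $s\in[0,1]$, so also $|\psi(p)-\psi(q)|\le2z/\sqrt{v(q)}$. The two upper bounds together give
$$(v(q)+z)\,|\psi(p)-\psi(q)|^2\le(4+\pi^2)z^2\le14z^2.$$

(b) Use $\|p-q\|_1\le\sqrt K\|p-q\|_2$ and part (a).

(c) For interior $p$, we have $\partial_iu=\mathbb E[R\mid r_i=1]-\mathbb E[R\mid r_i=0]\in[-1,1]$. The variables $\chi_i=(r_i-p_i)/\sqrt{p_i(1-p_i)}$ are centered and orthonormal, and $\mathbb E[R\chi_i]=\sqrt{p_i(1-p_i)}\,\partial_iu$. Bessel's inequality gives
$$\sum_iv(p_i)(\partial_iu)^2\le\operatorname{Var}R+K/\kappa\le5/4.$$
The left side is the squared gradient norm of $u\circ\psi^{-1}$, whose domain is a box. ∎

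### Proof of Lemma 2

*Lengths.* Initially the length is at most $\pi<\epsilon_1$. Step 5 produces an interval of ordinary length $z\le\epsilon_\ell s_i/80$. Let $n=\min_{I_i}\sqrt v$ before the update.

- If $n\ge\epsilon_\ell$, then $s_i\le2n$, and the new $\psi$-length is at most $z/n\le\epsilon_\ell/40$.
- If $n<\epsilon_\ell$, then $z\le\epsilon_\ell^2/40$, and the new $\psi$-length is at most $\pi\epsilon_\ell/\sqrt{40}<\epsilon_\ell/2$.

*Independence.* Generate an independent copy of the whole noise table for each layer, and use table $\ell$ for the arms in $P_{t,\ell}$. These sets are chosen before the rewards of round $t$ are seen, so the law of the interaction is unchanged.

Steps 1–4 of layer $\ell$ use only $\mathbf V_\ell$ and the output of lower layers. The matrix $\mathbf V_\ell$ is determined by earlier executions of those same steps. By induction on layers and rounds, the outputs of steps 1–4 of layer $\ell$ in all rounds are functions of the tables below $\ell$.

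*Coverage.* Condition on the tables below $\ell$, and suppose all intervals entering layer $\ell$ are valid. Since $|d\sqrt v/d\psi|=|v'|/2\le1/2$, every sample $j$ recorded in layer $\ell$ satisfies $v(h_j)\le s_j^2\le1/\omega_j$.

Fix $(t,i)$. Write $\phi=\phi_{t,i}$, let $\mathbf V$ be the current $\mathbf V_\ell$, and put $n=\|\phi\|_{\mathbf V^{-1}}$. Then
$$\phi^\top\mathbf V^{-1}\mathbf b_\ell-h_{t,i}=-\kappa\lambda\,\phi^\top\mathbf V^{-1}\theta+\sum_j\alpha_j\xi_j,\qquad\alpha_j=\omega_j\phi^\top\mathbf V^{-1}\phi_j .$$
The first term has absolute value at most $\sqrt{\kappa\lambda}\,Qn$. The coefficients $\alpha_j$ are fixed under our conditioning. Because $\mathbf V_\ell$ only increases, they satisfy
$$\sum_j\alpha_j^2/\omega_j\le n^2,\qquad|\alpha_j|\le n\,\omega_jw_j/\beta\le n/\beta .$$

Put $\iota=\log(2TNJ/\delta)$. Except with probability $2e^{-\iota}$, the absolute value of the noise sum is bounded as follows.

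- For sub-Gaussian noise, $\kappa=1$ and so $\omega_j\le1$. The bound is $\zeta\sqrt{2\iota}\,n$.
- For rewards in $[0,1]$, $\operatorname{Var}\xi_j\le v(h_j)\le1/\omega_j$. Fact 2 gives the bound $(\sqrt{2\iota}+2\iota/(3\beta))n\le2\sqrt\iota\,n$.

In both cases the total error is at most $\beta n=w_i$. Projection onto a valid interval cannot increase the error. A union bound over $(t,i)$ and induction on $\ell$ finish the proof. ∎

### Proof of Lemma 3

Fix a round and let $y=\psi(h_t)$. For $i\in P_{t,\ell}$, put $z_i=y_i+4\epsilon_\ell$. Let $A_\ell$ and $C_\ell$ be the active and committed sets entering layer $\ell$. Fix a threshold $\tau$. We prove the following by downward induction on $\ell$.

> In the matroid contracted by $C_\ell$, the set $F_\ell=\{i\in S_t\cap A_\ell:z_i\ge\tau\}$ spans every $j\in A_\ell$ with $y_j\ge\tau$.

The claim is trivial for $\ell=J+1$, since $A_{J+1}=\emptyset$. For the induction step, write $\epsilon=\epsilon_\ell$ and $P=P_{t,\ell}$. Let $q_i$ be $\psi$ applied to the score in step 3. Then
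$$y_i\le q_i\le y_i+\epsilon\quad(i\in E),\qquad y_i-\epsilon\le q_i\le y_i\quad(i\in A_{\ell+1}).$$

*Case 1: $j\in A_{\ell+1}$.* We may assume $j\notin F_{\ell+1}$, since $F_{\ell+1}\subseteq F_\ell$. By the induction hypothesis, $P\cup F_{\ell+1}$ spans $j$. So $j$ lies in a circuit $Y\subseteq P\cup F_{\ell+1}\cup\{j\}$.

Every $i\in F_{\ell+1}\cup\{j\}$ has $y_i\ge\tau-2\epsilon$, and hence $q_i\ge\tau-3\epsilon$. Suppose some $i\in Y\cap P$ had $z_i<\tau$. Then $q_i<\tau-3\epsilon$, so the last scanned element of $Y$ would belong to $P\subseteq G$. This is impossible, because the greedy procedure never keeps the last element of a circuit. Therefore $Y\setminus\{j\}\subseteq F_\ell$, and $F_\ell$ spans $j$.

*Case 2: $j\in E$.* Here $q_j\ge\tau$, so $j$ is spanned by $\{i\in G:q_i\ge\tau\}$. A member of this set that lies in $P$ has $z_i\ge q_i\ge\tau$ and belongs to $F_\ell$. Any other member lies in $A_{\ell+1}$ and has $y_i\ge q_i\ge\tau$, so $F_\ell$ spans it by Case 1. This completes the induction.

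For $\ell=1$, the claim and the independence of $S_t^*$ give
$$|\{j\in S_t^*:y_j\ge\tau\}|\le|\{i\in S_t:z_i\ge\tau\}|\quad\text{for all }\tau.$$
Hence $y_{S_t}\le y_{S_t^*}\le z_{S_t}$, and $D_t^2\le\|z-y\|_{S_t}^2=16\sum_\ell|P_{t,\ell}|\epsilon_\ell^2$. ∎

### Proof of Theorem 1

Let $\ell<J$ and $i\in P_{t,\ell}$. Since $w_i>\epsilon_\ell s_i/160$ and $s_i\ge\epsilon_\ell$,
$$\omega_i\|\phi_{t,i}\|^2_{\mathbf V_\ell^{-1}}=\beta^{-2}\min\{w_i^2/s_i^2,\,w_i\}\ge\frac{\epsilon_\ell^2}{160^2\beta^2}.$$
All weights are at most $\kappa$, so Fact 1 gives
$$\sum_t\beta^2\wedge\big(16|P_{t,\ell}|\epsilon_\ell^2\big)\le32\cdot160^2\beta^2\Gamma.$$
Layer $J$ contributes at most $16TK\epsilon_J^2\le16$. Summing over layers and applying Lemma 3 proves the first bound.

At most $\mathcal E/\beta^2$ rounds have $D_t>\beta$, and each costs at most $U$. By (1) and Cauchy–Schwarz, the other rounds cost at most $\Lambda\sqrt{T\mathcal E}$ in total. If $U\le\Lambda\beta$, every round costs at most $\Lambda(\beta\wedge D_t)$, so no split is needed.

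Part (a) follows from Lemma 1(b) with $U\le BK$. Part (b) follows from Lemma 1(c) with $U=1$. ∎

### Proof of Lemma 4

Draw i.i.d. copies $Z_1,\dots,Z_T$ of $Z$, independent of $(Z,\Delta)$. Starting from $\mathbf M_0=\kappa\lambda\mathbf I$, put $b_{n,i}=\|\phi_i\|_{\mathbf M_n^{-1}}$ and
$$\mathbf M_{n+1}=\mathbf M_n+\sum_{i\in Z_{n+1}}\frac{\phi_i\phi_i^\top}{m_i+\sqrt5\,b_{n,i}},\qquad f_n(Z)=1\wedge\sum_{i\in Z}\frac{b_{n,i}^2}{m_i+\sqrt5\,b_{n,i}}.$$
By the definition of $\bar\Gamma$ and Hadamard's inequality, $\log\det(\mathbf I+\frac T\lambda\sum_i\phi_i\phi_i^\top)\le\Gamma_1$. Fact 1 therefore gives
$$\mathbb E\sum_{n=0}^{T-1}f_n(Z)=\mathbb E\sum_{n=0}^{T-1}f_n(Z_{n+1})\le2\Gamma_1 .$$

Now condition on $(Z,\Delta)$, and let $p=\mathbb E[1\wedge\rho_{Z'}(\Delta)\mid\Delta]$. Suppose $np\le1/2$. Markov's inequality, applied to the truncated terms, shows that $\sum_{j\le n}\rho_{Z_j}(\Delta)<1$ with probability at least $1/2$. On this event, induction on $j\le n$ gives
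$$\|\Delta\|^2_{\mathbf M_j}\le4+\sum_{j'\le j}\rho_{Z_{j'}}(\Delta)\le5 .$$
Indeed, the bound at step $j$ implies $|\langle\phi_i,\Delta\rangle|\le\sqrt5\,b_{j,i}$, so the next increment is at most $\rho_{Z_{j+1}}(\Delta)$.

The function $z^2/(m_i+z)$ is increasing in $z\ge0$. On the same event we thus have $1\wedge\rho_Z(\Delta)\le5f_n(Z)$. At least $1/(2p+1/T)$ indices $n\in\{0,\dots,T-1\}$ satisfy $np\le1/2$. Summing over them gives
$$1\wedge\rho_Z(\Delta)\le10\Big(2p+\frac1T\Big)\,\mathbb E\Big[\sum_{n<T}f_n(Z)\,\Big|\,Z,\Delta\Big].$$
Take square roots and expectations, and apply Cauchy–Schwarz. ∎

### Proof of Lemma 5

Put $\iota=\log(2NT+1)$ and $a^2=144\,\iota\sqrt{\Gamma_1}$. Within a round we omit the index $t$ from $\phi_i$, $h_i$, $r_i$ and $\xi_i$.

**Step 1: an auxiliary process.** This process is used only in the analysis. It maintains a matrix $\mathbf V$, a vector $\mu$ and a list $W$, initially $\kappa\lambda\mathbf I$, $0$ and empty. Its potential is $\Phi=\|\mu-\theta\|_{\mathbf V}^2$, which starts at a value of at most $1$.

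When the contexts arrive, let $w_i=a\|\phi_i\|_{\mathbf V^{-1}}$. While some $i$ has $|\langle\phi_i,\mu-\theta\rangle|>w_i$, take the least such $i$ and let $s$ be the sign of that inner product. Append $(t,i,s)$ to $W$, and perform the repair of Jin (2026):
$$\mu\leftarrow\mu-s\,a\,\mathbf V^{-1}\phi_i/\|\phi_i\|_{\mathbf V^{-1}} .$$
Expanding the square shows that each repair lowers $\Phi$ by at least $a^2$, so the loop ends. Call the resulting list $W_t$.

Next we draw a reference list. Let $\mathcal F_t$ contain the observed history through the current contexts, together with all earlier reference lists. Draw $W_t^0$ from the law of $W_t$ given $\mathcal F_t$, using fresh randomness. Reference lists do not change the posterior of the instance. Given $\mathcal F_t$, the three objects $(\theta,W_t)$, $W_t^0$ and $h'_t$ are independent.

Write $\theta^W=\mathbb E[\theta\mid\mathcal F_t,W_t=W]$, and define
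$$\Delta=\theta^{W_t}-\theta^{W_t^0},\qquad c_i=\langle\phi_i,\theta^{W_t^0}\rangle\in[0,1],\qquad e_i=\langle\phi_i,\Delta\rangle,$$
$$m_i=v(c_i)+w_i,\qquad\sigma_S^2=\sum_{i\in S}\frac{w_i^2}{m_i},\qquad\tau_S=\frac1{\max\{1,\sigma_S^2\}}.$$
Let $\rho_S=\rho_S(\Delta)$ be as in Lemma 4.

After $S_t$ is played, let $\tau=\tau_{S_t}$ and $G=\{i\in S_t:|e_i|\le m_i\}$. Update
$$\mathbf V^+=\mathbf V+\tau\sum_{i\in S_t}\frac{\phi_i\phi_i^\top}{m_i},\qquad\mu^+=\mu+\tau(\mathbf V^+)^{-1}\sum_{i\in G}\frac{\phi_i\,(r_i-\langle\phi_i,\mu\rangle)}{m_i}.$$

By induction, $\mathbf V$ is determined by $\mathcal F_t$, and the repaired $\mu$ is determined by $(\mathcal F_t,W_t)$. Given $(\mathcal F_t,W_t)$, each $h_i$ therefore lies in a fixed interval of radius $w_i$, and its conditional mean is $c_i+e_i$. Hence
$$|h_i-c_i|\le|e_i|+2w_i.\tag{2}$$
The weights $\tau/m_i$ are at most $\kappa$, and $\tau\sigma_{S_t}^2=1\wedge\sigma_{S_t}^2$. Fact 1 gives
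$$\sum_t1\wedge\sigma_{S_t}^2\le2a^2\bar\Gamma.\tag{3}$$

**Step 2: errors reveal information.** Let $\mathcal I_t=I(W_t;r_t\mid\mathcal F_t,W_t^0,S_t)$ be the conditional mutual information, where $r_t$ is the vector of observed clicks. Let $\mathcal I=\sum_t\mathcal I_t$, which is finite. We claim that
$$\mathbb E[1\wedge\tau_{S_t}\rho_{S_t}]\le36\,\mathcal I_t.\tag{4}$$

Fix $\mathcal F_t$ and $S$. Let $\mathsf P_W$ be the law of the clicks on $S$ given that the true list is $W$. Put $\mathsf P=\mathsf P_{W_t}$, $\mathsf P^0=\mathsf P_{W_t^0}$ and $\mathsf H^2=\sum(\sqrt{\mathsf P}-\sqrt{\mathsf P^0})^2$.

Consider the statistic $X=\sum_{i\in S}b_ir_i$ with $b_i=e_i/(m_i+|e_i|)$. Its means under the two laws differ by $\rho_S$. The function $v$ is concave and $1$-Lipschitz, so under either law the average of $h_i(1-h_i)$ is at most $m_i+|e_i|$. By the law of total variance and Cauchy–Schwarz, under either law,
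$$\operatorname{Var}X\le\sum_{i\in S}b_i^2(m_i+|e_i|)+\Big(\sum_{i\in S}|b_i|w_i\Big)^2\le\rho_S(1+\sigma_S^2)\le2\rho_S/\tau_S .$$
Let $z$ be the midpoint of the two means. Applying Cauchy–Schwarz to $\rho_S=\sum(\mathsf P-\mathsf P^0)(X-z)$ gives
$$\rho_S^2\le2\mathsf H^2\big(\mathbb E_{\mathsf P}(X-z)^2+\mathbb E_{\mathsf P^0}(X-z)^2\big)\le\mathsf H^2\big(8\rho_S/\tau_S+\rho_S^2\big).$$
Therefore $1\wedge\tau_S\rho_S\le9\mathsf H^2$.

Now compare both laws with the mixture of $\mathsf P_W$ over $W$. The triangle inequality for Hellinger distance, together with the bound of squared Hellinger distance by relative entropy, gives $\mathbb E\mathsf H^2\le4\mathcal I_t$ for $S=S_t$. This proves (4).

**Step 3: the list is short.** Let $\mathbf V_1=\mathbf V+\tau\sum_{i\in S_t\setminus G}\phi_i\phi_i^\top/m_i$. For $i\in S_t\setminus G$,
$$w_i^2/m_i\le m_i<|e_i|\le2e_i^2/(m_i+|e_i|).$$
Also $|\langle\phi_i,\mu-\theta\rangle|\le w_i$ and $\tau\sigma_{S_t}^2\le1$. It follows that
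$$\|\mu-\theta\|_{\mathbf V_1}^2\le\Phi+1\wedge2\tau\rho_{S_t}.$$
The update satisfies
$$\mathbf V^+(\mu^+-\theta)=\mathbf V_1(\mu-\theta)+\tau\sum_{i\in G}\phi_i\xi_i/m_i .$$
Given the instance and everything preceding the clicks, the $\xi_i$ are independent and centered. For $i\in G$, (2) gives $\operatorname{Var}\xi_i\le v(c_i)+|e_i|+2w_i\le3m_i$. Since $\mathbf V\preceq\mathbf V_1\preceq\mathbf V^+$, the conditional expected increase of $\Phi$ is at most
$$1\wedge2\tau\rho_{S_t}+3(1\wedge\sigma_{S_t}^2)/a^2 .$$
Sum over rounds and use (3), (4) and $\Phi\ge0$:
$$a^2\,\mathbb E|W_T|\le1+6\bar\Gamma+72\,\mathcal I .$$

Each $W_t$ is a function of $W_T$, so the chain rule bounds $\mathcal I$ by the entropy of $W_T$. The list has a prefix code over its $2NT$ symbols and one stop symbol. Hence $\mathcal I\le\iota(1+\mathbb E|W_T|)$. Substituting the value of $a^2$ and rearranging gives
$$\mathcal I\le2\iota+\bar\Gamma/\sqrt{\Gamma_1}.\tag{5}$$

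**Step 4: summing the errors.** Given $(\mathcal F_t,W_t^0)$, the pairs $(h_t,S_t^*)$ and $(h_t',S_t)$ are i.i.d. Insert $\psi(c)$ by the triangle inequality and use this symmetry. The expected $t$-th term of the lemma is then at most
$$2\,\mathbb E\big[1\wedge\|\psi(h_t)-\psi(c)\|_{S_t^*}\big]+2\,\mathbb E\big[1\wedge\|\psi(h_t)-\psi(c)\|_{S_t}\big].$$

Let $S$ be either of these two sets. Lemma 1(a) and (2) give
$$\|\psi(h_t)-\psi(c)\|_S^2\le14\sum_{i\in S}\frac{(|e_i|+2w_i)^2}{v(c_i)+|e_i|+2w_i}\le28\rho_S+112\sigma_S^2 .$$
Put $Z=S$ if $\sigma_S\le1$, and $Z=\emptyset$ otherwise. Then
$$1\wedge\|\psi(h_t)-\psi(c)\|_S\le6(1\wedge\sqrt{\rho_Z})+11(1\wedge\sigma_S).$$

Apply Lemma 4 conditionally on $(\mathcal F_t,W_t^0)$, noting that $\|\Delta\|\le2Q$. The set $S$ has the same conditional law as $S_t$, and $S_t$ is conditionally independent of $\Delta$. Also $\tau_S=1$ whenever $Z\neq\emptyset$. Thus (4) gives $\mathbb E[1\wedge\rho_{Z'}]\le36\mathcal I_t$.

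By Jensen's inequality, Cauchy–Schwarz over rounds and (3), the sum in the lemma is at most
$$24\sqrt{20\,\Gamma_1T(72\,\mathcal I+1)}+44a\sqrt{2\bar\Gamma T}.$$
By (5) and $1\le\Gamma_1\le\bar\Gamma$, this is $O(\mathcal B)$. ∎

### Proof of Theorem 2

First suppose that $\mathcal X$ is finite and the rewards are clicks. Write $y=\psi(h_t)$ and $y'=\psi(h'_t)$.

For (a), let $\pi$ return the greedy basis. Then $y'_{S_t^*}\le y'_{S_t}$, so
$$0\le y_{S_t^*}-y_{S_t}\le(y_{S_t^*}-y'_{S_t^*})+(y'_{S_t}-y_{S_t}).$$
Hence $D_t\le\|y-y'\|_{S_t^*}+\|y-y'\|_{S_t}$.

For (b), let $\pi$ maximize the known reward. Since $u(S_t^*,h'_t)\le u(S_t,h'_t)$, the regret of the round is at most $1\wedge\Lambda(\|y-y'\|_{S_t^*}+\|y-y'\|_{S_t})$.

In both cases, Lemma 5 bounds the Bayesian loss under every finitely supported prior. There are finitely many deterministic policies, so Fact 3 gives a mixture of them with the same bound on every instance.

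In general, the agent replaces each reward $r$ by an independent Bernoulli$(r)$ click. It also rounds each context to a finite subset of $\mathcal X$ that is an $\eta$-net in feature distance. Such a net exists by compactness and continuity. Rounding changes each mean by at most $Q\eta$.

Consider the finite instance that has the same conditional laws of rounded contexts given the agent's processed history, and exact clicks at the rounded contexts. The laws of the two processed histories differ by at most $TKQ\eta$ in total variation. The losses are bounded and uniformly continuous in the means, and the finite bound does not depend on $\eta$. For small enough $\eta$, the expected loss therefore increases by at most $1$ on every instance. The regret statement in (a) follows from (1) and Lemma 1(c). ∎

### Proof of Theorem 3

(a) Let $n=\lfloor T/d_0\rfloor$ and $\gamma=1/(8\sqrt{nK})$, and let all $K$-sets be feasible. Take $2d_0$ orthonormal contexts, one pair for each of $d_0$ blocks of $n$ rounds. Leftover rounds repeat the last block.

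Within a block, each context of the pair is assigned to $K$ arms. Their means are $\frac12+\gamma$ and $\frac12-\gamma$, in an order that is uniformly random and independent across blocks.

By the NTK recursion, the Gram matrix of these contexts has diagonal $(L+1)/2$ and a common off-diagonal value in $[0,L/2]$. It is therefore at least $\mathbf I/2$, so $Q^2=4d_0$ suffices.

Let $R$ be the quantity $\frac12+(\sum_ir_i-K/2)/(8\sqrt K)$ clipped to $[0,1]$. The sum of any $K-1$ clicks has mean within $\sqrt K$ of $K/2$ and variance at most $K/4$. By Chebyshev's inequality, it is within $3\sqrt K$ of $K/2$ with probability at least $15/16$. On that event, one more click raises $R$ by $1/(8\sqrt K)$. Thus each inferior arm played costs at least
$$2\gamma\cdot\frac{15}{128\sqrt K}\ge\frac{\gamma}{5\sqrt K}.$$

Fix the orders in all blocks but one. Through the end of that block, its two possible orders produce histories with relative entropy at most $18nK\gamma^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The numbers of inferior arms in a given super arm under the two orders sum to $K$. So on average at least $K/4$ inferior arms are played per round. The average regret is at least
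$$d_0n\cdot\frac K4\cdot\frac{\gamma}{5\sqrt K}=\frac{d_0\sqrt n}{160}\ge\frac{\sqrt{d_0T}}{230}.$$

(b) By duplicating arms, we may assume $N\le d_0$. Given an instance of Fact 4, round each context $x$ to a point $\bar x$ of a $T^{-2}$-net. Put $b=1+2\sqrt{\log T}$. Convert each Gaussian reward $Y$ into a click with probability $\frac12+\operatorname{clip}_{[-b,b]}(Y)/(2b)$.

Clipping changes $\mathbb EY$ by at most $e^{-(b-1)^2/2}=T^{-2}$. The click probability is therefore within $T^{-2}$ of $h(\bar x)=\frac12+\langle\theta,\bar x\rangle/(2b)$, a function of norm at most $1$. The processed history is within $1/T$ in total variation of the history of an exact adaptive click instance.

Hence a click policy with worst-case regret $\mathcal R$ yields Gaussian regret at most $2b(\mathcal R+1)+2/T$. Fact 4 gives the claim.

(c) Take $K/2$ arms of mean $1$. Place $K/2$ arms of mean $0$ before the first of them, after the last, and between each consecutive pair. For every $Y\subset[K]$ of size $K/2$, some super arm has its mean-$1$ arms exactly in the positions $Y$.

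Choose $Y$ uniformly and let $R=\prod_{j\in Y}r_j$. The optimal reward is $1$. Each round tests at most one candidate for $Y$, and a failure reveals nothing else. For $T\le\frac12\binom K{K/2}$, all tests fail with probability at least $1/2$. ∎

### Theoretical Results from Other Works

**Fact 1 (Elliptical potential).** Let $\mathbf V_0=\kappa\lambda\mathbf I$ and $\mathbf V_n=\mathbf V_{n-1}+\sum_i\omega_{n,i}\phi_{n,i}\phi_{n,i}^\top$, with $0\le\omega_{n,i}\le\kappa$. Then
$$\sum_n1\wedge\sum_i\omega_{n,i}\|\phi_{n,i}\|^2_{\mathbf V_{n-1}^{-1}}\le2\log\det\Big(\mathbf I+\lambda^{-1}\sum_{n,i}\phi_{n,i}\phi_{n,i}^\top\Big).$$
This follows by telescoping, using $\det(\mathbf I+\mathbf A)\ge1+\operatorname{tr}\mathbf A$ for $\mathbf A\succeq0$ and $1\wedge z\le2\log(1+z)$.

**Fact 2 (Bernstein's inequality).** Let $X_j$ be independent and centered, with $|X_j|\le b$ and total variance at most $s^2$. Then $|\sum_jX_j|\le s\sqrt{2\iota}+2b\iota/3$ with probability at least $1-2e^{-\iota}$.

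**Fact 3 (Sion 1958).** Consider a bounded loss, finitely many deterministic policies and any set of instances. The minimax loss over mixtures of these policies equals the supremum of the optimal Bayesian loss over finitely supported priors.

**Fact 4 (Jin 2026, Theorem 1).** Consider linear bandits with one arm played per round, standard Gaussian noise, and parameter and contexts in the unit ball of $\mathbb R^{d_0}$. Let the $N$ contexts of each round depend on the parameter and the past. If $2\le N\le d_0$ and $T\ge d_0^2$, the minimax expected regret is at least $cN^{1/4}\sqrt{d_0T}$ for an absolute constant $c>0$. We use this fact only in Theorem 3(b).
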